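# A Square-Root Law for the Number of Gaussian Process Clusters

Claude

*Autonomous unpublished manuscript*

In this letter, we ask how many clusters the variance function of a gaussian process can form from $N$ data points. We count the connected components of a level set that remain distinct when the level is raised by a fixed percentage. The largest possible number is shown to be $\exp(N^{1/2+o(1)})$. Binary data can produce $2^{\lfloor\sqrt N\rfloor-1}$ such clusters, almost all of them empty. Conversely, their number is at most $N^{O(\sqrt N)}$, uniformly over the dimension, the data, the hyperparameters, and the level.

## 1 Introduction

Kim and Lee (2007) defined clusters as the connected components of a level set of the predictive variance of a gaussian process, following the pattern of support vector clustering (Ben-Hur, Horn, Siegelmann, & Vapnik, 2001). The training data can occupy at most $N$ components. Out-of-sample points, however, are labeled through the gradient flow of the variance, and this flow is affected by every component. It is therefore natural to ask how many there can be. We know of no earlier study of this number.

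The closest work concerns gaussian mixtures. An isotropic mixture can have more modes than components (Carreira-Perpiñán & Williams, 2003), and even superlinearly many (Edelsbrunner, Fasy, & Rote, 2013). Fewnomial theory gives upper bounds of the form $2^{O(N^2)}$ in dimension at most $N$ (Améndola, Engström, & Haase, 2019; Nguyen, 2026). The variance function is a different object, since it contains an inverse covariance matrix. It can be small far from the data (Vazquez & Bect, 2010; Karvonen & Oates, 2026), and for long length scales it behaves like the variance of a polynomial regression (Barthelmé, Amblard, Tremblay, & Usevich, 2023).

In this letter, we determine the logarithm of the largest number of clusters up to a factor of order $\log N$. As in topological persistence (Edelsbrunner, Letscher, & Zomorodian, 2002), we identify clusters that merge under a small increase of the level. The lower bound is a short construction. The main result is the upper bound, which holds even though the data may span $N-1$ dimensions and have structure at arbitrarily many scales.

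Square roots in the exponent are known in two related settings: the growth of Hilbert functions (Macaulay, 1927) and the search for a rank-one matrix in a subspace (Barak, Kothari, & Steurer, 2017; Anderson, Hopkins, & Rajaraman, 2026). Both guided our argument. The first concerns exact solutions of polynomial equations, and the second finds one approximate solution. Here we must count the components of a set of approximate solutions, uniformly in the tolerance.

Section 2 reviews the variance function. Section 3 constructs data with many empty clusters, and section 4 proves the upper bound.

## 2 Review of the Variance Function

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$. Kim and Lee use the covariance matrix

$$\mathbf C_{ij}=v_0\exp\Big\{-\frac12\sum_{m=1}^d l_m(x_i^m-x_j^m)^2\Big\}+v_1+\delta_{ij}v_2 .$$

We allow all $v_0,l_m>0$ and $v_1,v_2\ge0$, with distinct data points if $v_2=0$. The variance function and its level sets are

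$$\sigma^2(x)=v_0+v_1-\mathbf k^T\mathbf C^{-1}\mathbf k,\qquad L(r)=\{x:\sigma^2(x)\le r\},$$

where $\mathbf k$ is the vector of covariances between $x$ and the data. The default level is $r^*=\max_i\sigma^2(x_i)$.

**Definition.** *For $\eta,r>0$, let $p_\eta(r)$ be the number of connected components of $L((1+\eta)r)$ that meet $L(r)$. Let $M_\eta(N)$ be the supremum of $p_\eta(r)$ over all dimensions, data sets of size $N$, hyperparameters, and levels.*

After rescaling, we may take $v_0=l_m=1$. Write $b=v_1$ and $v=v_2$. The covariance is stationary, so the origin may be placed anywhere. We use the standard feature maps

$$\phi(x)=e^{-|x|^2/2}\big(1,\;x,\;x^{\otimes2}/\sqrt{2!},\;\dots\big),\qquad \Phi(x)=(\sqrt b,\phi(x)).$$

A vector $f$ in the closed span of the $\phi(x)$ is identified with the function $f(x)=\langle f,\phi(x)\rangle$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ are then orthonormal (Steinwart, Hush, & Scovel, 2006). Completing the square gives

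$$\sigma^2(x)=\min_{a\in\mathbb R^N}\Big\|\Phi(x)-\sum_i a_i\Phi(x_i)\Big\|^2+v|a|^2. \tag{2.1}$$

In particular, $r^*\le v$. For $v>0$, the Cauchy–Schwarz inequality yields

$$f(x)^2\le\sigma^2(x)\Big(\|f\|^2+v^{-1}\sum_i f(x_i)^2\Big). \tag{2.2}$$

Put $Ua=\sum_i a_i\Phi(x_i)$ and $B=(I-U\mathbf C^{-1}U^*)^{1/2}$. Then $\|B\|\le1$ and $\sigma(x)=\|B\Phi(x)\|$. The operator $B$ is the identity on the orthogonal complement of the $\Phi(x_i)$. Hence, for any orthogonal projection $\Pi$ whose range contains all the $\Phi(x_i)$,

$$\sigma^2(x)=\|B\Pi\Phi(x)\|^2+\|(I-\Pi)\Phi(x)\|^2. \tag{2.3}$$

Let $P$ project onto the span of the $\phi(x_i)$, and put $\sigma_0(x)=\|(I-P)\phi(x)\|$. A special case of equation 2.3 is

$$\sigma^2(x)=\|B(\sqrt b,P\phi(x))\|^2+\sigma_0^2(x). \tag{2.4}$$

**Lemma 1.** *(a) For $j\ge1$ and unit vectors $e_1,\dots,e_j$, we have $\|\partial_{e_1}\cdots\partial_{e_j}\Phi(x)\|^2\le(2j-1)!!$.*

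*(b) For $x\notin X$, we have $\sigma(x)\ge\sigma_0(x)\ge\big(1+\sqrt N/\operatorname{dist}(x,X)\big)^{-N}$.*

**Proof.** (a) We have $e^{-|x-y|^2/2}=\mathbb E\,e^{iZ\cdot(x-y)}$ for a standard gaussian vector $Z$. The squared norm is therefore $\mathbb E\prod_i(e_i\cdot Z)^2$, and Hölder's inequality applies.

(b) Put the origin at $x$, and let $f(u)=e^{-|u|^2/2}\prod_i(1-u\cdot x_i/|x_i|^2)$. This function vanishes on $X$, so $1=f(0)\le\|f\|\sigma_0(0)$. On gaussian-weighted polynomials of degree less than $N$, multiplication by a unit linear form has norm at most $\sqrt N$, as one sees in the orthonormal basis after a rotation. Thus $\|f\|\le\prod_i(1+\sqrt N/|x_i|)$. ∎

## 3 Empty Clusters from Gaussian Processes

Every quadric through seven vertices of a cube passes through the eighth. This is an instance of the Cayley–Bacharach theorem (Eisenbud, Green, & Harris, 1996). For long length scales, such relations force the variance to be small at unobserved vertices. To bring it below $r^*$, we use the exchange argument for D-optimal designs (Fedorov, 1972).

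**Theorem 1.** *Let $N\ge49$, $\eta>0$, $v_1\ge0$, and $n=\lfloor\sqrt N\rfloor-1$. There are $N$ distinct points of $\{0,1\}^{n+1}$ such that, with $v_0=1$, $l_m=\epsilon^2$, $v_2=\epsilon^5$, and $\epsilon$ sufficiently small,*

$$p_\eta(r^*)\ge2^n .$$

*At least $2^n-N$ of these clusters contain no data point.*

**Proof.** Let $\chi(x)\in\mathbb R^D$ list the squarefree monomials of degree at most two in $x\in\{0,1\}^n$, so $D=1+n(n+1)/2$. These vectors span $\mathbb R^D$. Since $n\ge6$, we have $2D\le N-1\le2^n$. Choose a set $S$ of $N-1$ vertices that maximizes the determinant of $A=\sum_{x\in S}\chi(x)\chi(x)^T$.

Fix a vertex $y\notin S$, and put $A'=A+\chi(y)\chi(y)^T$. The $N$ numbers $h_x=\chi(x)^TA'^{-1}\chi(x)$, for $x\in S\cup\{y\}$, sum to $D$. Removing $x$ multiplies $\det A'$ by $1-h_x$, so maximality gives $h_y\le D/N$. The weights $a_x=\chi(x)^TA^{-1}\chi(y)$ therefore satisfy

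$$\sum_{x\in S}a_x\chi(x)=\chi(y),\qquad |a|^2=\frac{h_y}{1-h_y}\le\frac D{D+1}.$$

Since $(x^j)^2=x^j$ on the cube, they reproduce at $y$ every polynomial of degree at most two.

In rescaled coordinates, take as data the points $\epsilon(x,0)$, for $x\in S$, and the point $\epsilon e_{n+1}$. Taylor's formula and equation 2.1 give

$$\sigma^2(\epsilon(y,0))\le\frac D{D+1}\,\epsilon^5+O(\epsilon^6).$$

Equation 2.2, applied at $\epsilon e_{n+1}$ to $f(x)=x^{n+1}e^{-|x|^2/2}$, where $x^{n+1}$ is the last coordinate, gives

$$r^*\ge\frac{\epsilon^5}{1+\epsilon^3e^{\epsilon^2}}.$$

So for small $\epsilon$, all $2^n$ vertices of the scaled cube lie in $L(r^*)$.

Now suppose that $z^j=\epsilon/2$ for some $j\le n$, and put the origin at $z$. The function $((u^j)^2-\epsilon^2/4)e^{-|u|^2/2}$ vanishes on the data and has squared norm $2+\epsilon^4/16$. Hence $\sigma^2(z)\ge\epsilon^4/(32+\epsilon^4)$. For small $\epsilon$ this exceeds $(1+\eta)r^*$, because $r^*\le\epsilon^5$. The $n$ hyperplanes $z^j=\epsilon/2$ thus miss $L((1+\eta)r^*)$, and they separate the vertices from one another. ∎

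## 4 Counting the Clusters of the Variance Function

The next theorem shows that the square root in theorem 1 cannot be replaced by a larger power.

**Theorem 2.** *For every $\eta>0$, there is a constant $C_\eta$ such that $M_\eta(N)\le N^{C_\eta\sqrt N}$ for all $N\ge3$.*

We first bound the number of clusters that meet a small ball. We then show that, locally, the level set lies near a few rational varieties of dimension $O(\sqrt N)$. Finally, we move a point of each cluster along these varieties into one of a few small balls.

### 4.1 Separated Sets

**Definition.** *Let $\rho>0$ and $1<\lambda\le2$. A finite set $Y$ is $(\rho,\lambda)$-separated if $\sigma\le\rho$ and $\sigma_0\le1/\lambda$ on $Y$, and no two of its points are joined by a path on which $\sigma\le\lambda\rho$.*

**Lemma 2.** *To prove theorem 2, it suffices to show that every $(\rho,\lambda)$-separated set in dimension $d\le N$ has at most $N^{C\sqrt N}$ points, with $C$ depending only on $\lambda$.*

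**Proof.** Take finitely many points of $L(r)$ in distinct components of $L((1+\eta)r)$.

If $d>N$, choose affine subspaces $E_0\subset E$ of dimensions $N-1$ and $N$, with $X\subset E_0$. Rotations about $E_0$ preserve $\sigma$, so each point can be moved into $E$ along a path on which $\sigma$ is constant. We then restrict to $E$.

Put $\gamma=\sqrt{1-\lambda^{-2}}$, and choose $\lambda$ so close to 1 that $\lambda(1+6\gamma)\le\sqrt{1+\eta}$. If one of the points has $\sigma_0>1/\lambda$, then $\sqrt r>1/2$. Move this point toward $x_1$ until $\sigma_0$ first equals $1/\lambda$. Along the way, $\|P\phi\|\le\gamma$, and $\sigma_0$ varies by at most $1-1/\lambda\le\gamma$. By equation 2.4,

$$\sigma\le\sqrt r+3\gamma\le(1+6\gamma)\sqrt r=:\rho$$

on this path. The resulting points stay in their original components and form a $(\rho,\lambda)$-separated set. ∎

From now on, $d\le N$ and $N\ge3$. The letter $C$ denotes constants that depend only on $\lambda$ and may change from line to line.

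### 4.2 Clusters in a Ball

The next proof begins with the choice of a densest ball, a familiar device in geometric measure theory.

**Lemma 3.** *There is a number $k\le C\sqrt N$ with the following property. If a $(\rho,\lambda)$-separated set $Y$ lies in a ball of radius $R$, and $0<t\le R$, then some ball of radius $t$ contains at least $(t/2R)^k|Y|$ points of $Y$.*

**Proof.** We will choose $\epsilon\le1/10$ depending only on $\lambda$, and then $k=A\sqrt N$ with $A$ large in terms of $\epsilon$. Within this proof, the constants $C$ do not depend on $\epsilon$ or $A$.

Among closed balls $\mathcal B$ of radius $s\ge t/2$, choose one that maximizes $|Y\cap\mathcal B|/s^k$. It contains at least $(s/R)^k|Y|$ points, so we are done if $s\le t$. Suppose that $s>t$. We will join two points of $Y$ by a circular arc on which $\sigma\le\lambda\rho$.

*Step 1: The points in $\mathcal B$ are spread out.* Put the origin at the center of $\mathcal B$, and let $\mu$ be the uniform distribution on $Y\cap\mathcal B$. By maximality, any ball of radius $\theta s$ with $\theta\ge1/2$ has measure at most $\theta^k$.

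For a unit vector $e$ and $0\le a\le1$, the cap $\{u\in\mathcal B:u\cdot e\ge as\}$ lies in the ball of radius $s\sqrt{1-a^2}$ about $ase$. Its measure is therefore at most $\max\{(1-a^2)^{k/2},2^{-k}\}\le e^{-ka^2/2}$. For independent $u,u'\sim\mu$, we obtain

$$\Pr\{|u|<(1-\epsilon)s\}\le e^{-k\epsilon},\qquad \mathbb E(u\cdot u')^4\le s^8\int_0^\infty8a^3e^{-ka^2/2}\,da=\frac{16s^8}{k^2}. \tag{4.1}$$

*Step 2: Their higher features are nearly orthogonal to the data.* Let $\psi(u)$ be the part of $\phi(u)$ of tensor degree at least two, regarded as a component of $\Phi(u)$. Then $\|\psi(u)\|^2=G(|u|^2)$, where $G(x)=1-(1+x)e^{-x}$ increases from 0 to 1 and satisfies $x^2e^{-x}/2\le G(x)\le x^2/2$. Since $D\psi(0)=0$, lemma 1a gives

$$\|D\psi(u)\|\le2|u|. \tag{4.2}$$

Put $\hat\psi(u)=|u|^2\psi(u)/\|\psi(u)\|$, with $\hat\psi(0)=0$. The cosine of the angle between $u^{\otimes j}$ and $u'^{\otimes j}$ is the $j$th power of that between $u$ and $u'$. Summing over $j\ge2$ and using the Cauchy–Schwarz inequality gives $|\langle\hat\psi(u),\hat\psi(u')\rangle|\le(u\cdot u')^2$.

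Let $\Pi$ project onto the span of the offset coordinate, the vectors $\phi(x_i)$, and the tensors of degrees zero and one. Its rank is at most $2N+2$. Draw $u_1,u_2,u_3$ independently from $\mu$. For $\alpha\in[-2,2]^3$, put $u_\alpha=\sum_j\alpha_ju_j$, and let $u'_\alpha$ be an independent copy. The Cauchy–Schwarz inequality for the Hilbert–Schmidt product, followed by Minkowski's inequality and equation 4.1, gives

$$\mathbb E\|\Pi\hat\psi(u_\alpha)\|^2\le\sqrt{2N+2}\,\big(\mathbb E(u_\alpha\cdot u'_\alpha)^4\big)^{1/2}\le\frac{C\sqrt N\,s^4}{k}=\frac{Cs^4}{A}.$$

Fix a finite $\epsilon$-net $\mathcal N$ of $[-2,2]^3$ that contains $(1,0,0)$. For large $A$, Markov's inequality and a union bound provide $u_1,u_2,u_3\in Y$ with

$$(1-\epsilon)s\le|u_j|\le s,\qquad |u_i\cdot u_j|\le\epsilon s^2\ \ (i\ne j),\qquad \|\Pi\hat\psi(u_\alpha)\|\le\epsilon s^2\ \ (\alpha\in\mathcal N). \tag{4.3}$$

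*Step 3: The ball is small.* Equation 4.3 gives $\|\Pi\psi(u_1)\|\le4\epsilon\|\psi(u_1)\|$. Therefore

$$\min\{\rho^2,\lambda^{-2}\}\ge\sigma_0^2(u_1)\ge\|(I-\Pi)\psi(u_1)\|^2\ge(1-16\epsilon^2)\,G(|u_1|^2).$$

Require that $1-16\epsilon^2\ge1/\lambda$. Then $G(|u_1|^2)\le\min\{\lambda\rho^2,1/\lambda\}$, and so

$$s\le C,\qquad s^2\le C\rho. \tag{4.4}$$

*Step 4: The variance is nearly quadratic on a circle.* The Gram matrix of the $u_j$ is at least $(1-4\epsilon)s^2I$, so these points determine a circle. Any point of it is $u=u_\alpha$ for some $\alpha\in\mathbb R^3$ with $\sum_j\alpha_j=1$. On a circle, $|u|^2$ agrees with an affine function, so $|u|^2=\sum_j\alpha_j|u_j|^2$. Consequently $(1-4\epsilon)|\alpha|^2\le1+4\epsilon|\alpha|$. It follows that $|\alpha|\le2$ and $\big||u|^2-s^2\big|\le8\epsilon s^2$.

We apply equation 4.2 twice, comparing $\alpha$ with the nearest point of $\mathcal N$, and $u$ with $su/|u|$. Since $\|\Pi\psi\|\le\|\Pi\hat\psi\|$, we get

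$$\|\Pi\psi(u)\|\le C\epsilon s^2,\qquad \Big|\,\|(I-\Pi)\psi(u)\|-\sqrt{G(s^2)}\,\Big|\le C\epsilon s^2$$

on the whole circle. Define the affine map $\Lambda(u)=\big(\sqrt b,\;e^{-s^2/2}(1,u,0,\dots)\big)$ and the quadratic polynomial $q(u)=\|B\Lambda(u)\|^2+G(s^2)$. On the circle, $\|\Pi\Phi(u)-\Lambda(u)\|\le C\epsilon s^2$. Equations 2.3 and 4.4 now give

$$\big|\sigma(u)-\sqrt{q(u)}\big|\le C\epsilon\rho<(\lambda-1)\rho/2,$$

where the last inequality fixes our choice of $\epsilon$.

Since $Y$ is separated, $\sigma$ exceeds $\lambda\rho$ somewhere on each of the three arcs between the $u_j$. Thus $q-((1+\lambda)\rho/2)^2$ is negative at each $u_j$ and positive somewhere on each arc, so it has at least six zeros. But it is a nonzero trigonometric polynomial of degree at most two in the angle, and has at most four. This contradiction proves that $s\le t$. ∎

**Corollary 1.** *For $K\ge1$, a $(\rho,\lambda)$-separated set in a ball of radius $K\sqrt\rho$ has at most $(CK)^{C\sqrt N}$ points.*

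**Proof.** By lemma 1a, $B\Phi$ differs from its linear interpolant on a segment of length $h$ by at most $\sqrt3h^2/8\le h^2/4$. A ball of radius $t=\sqrt{(\lambda-1)\rho}$ therefore contains at most one point of the set. Apply lemma 3 with this $t$. ∎

For a ball of fixed radius, this bound grows without limit as $\rho\to0$. The next two subsections remove the dependence on $\rho$.

### 4.3 Rational Charts for the Level Set

An overdetermined quadratic system may become linear once a few variables are fixed, an idea familiar from algebraic cryptanalysis (Courtois, Klimov, Patarin, & Shamir, 2000). We need a version that assumes no genericity and is stable under errors. Put $m=\lceil4\sqrt N\rceil$. A *chart* is a map $\zeta=F/Q$, defined on $\{t\in\mathbb R^{m-1}:Q(t)\ne0\}$, where $Q$ and the coordinates of $F$ are polynomials of degree at most $2N+1$.

**Lemma 4.** *Let $n\le N$, let $W$ be a linear space of symmetric $n\times n$ matrices with $\dim W\le N$, and let $\tau>0$. There are at most $(N+1)^{2n/m}$ charts into $\mathbb R^n$ with the following property. If $yy^T$ is within $\tau$ of $W$ in the Frobenius norm, then $y$ is within $(4N^4+n)\sqrt\tau$ of a value of one of the charts.*

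**Proof.** We use induction on $n$. For $n<m$, a linear surjection suffices. Let $n\ge m$.

An orthonormal frame $g_1,\dots,g_m$ defines functionals $\omega_{ac}(M)=g_a^TMg_c$ on $W$, indexed by unordered pairs $a\ne c$. Call an index *good* if there is a set $E$ of at most $N$ pairs such that:

- the index lies in at most $2N/m$ pairs of $E$, and
- every $\omega_{ac}$ is a combination of the $\omega_e$, $e\in E$, with coefficients in $[-1,1]$.

Every frame has a good index. Indeed, choose among the $\omega_{ac}$ a basis of their span with maximal volume. Cramer's rule bounds the coefficients, and averaging gives the index.

Goodness is a closed condition on the frame. By symmetry, the index $m$ is good with probability at least $1/m$ for a uniformly random frame. We can therefore fix $g_1,\dots,g_{m-1}$ so that the compact set $\Gamma$ of vectors $g_m$ for which $m$ is good has measure at least $1/m$ in the unit sphere of $V=\{g_1,\dots,g_{m-1}\}^\perp$.

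For a unit vector $e\in V$ and $\theta<1$, the slab $|g\cdot e|\le\theta$ has spherical measure at most $\theta\sqrt n$. So some $g\in\Gamma$ has $|g\cdot e|\ge1/(2m\sqrt n)$. Choose a basis $(h_j)$ of $V$ from $\Gamma$ with maximal volume. Every $g\in\Gamma$ has coefficients in $[-1,1]$ in this basis. Hence

$$|w|\le2mn^{3/2}\max_j|h_j\cdot w|\qquad(w\in V). \tag{4.5}$$

Write $t_a=g_a\cdot y$ for $a<m$. For each $j$, take $g_m=h_j$ and a set $E$ showing that $m$ is good. Let $I_j=\{a<m:\{a,m\}\notin E\}$, so that $|I_j|\ge m-1-2N/m\ge m/2$. For $a\in I_j$, expand $\omega_{am}$ in terms of $E$, and evaluate at a matrix of $W$ within $\tau$ of $yy^T$. This gives

$$\big|(h_j\cdot y)\,\ell_{ja}(t)-q_{ja}(t)\big|\le(N+1)\tau. \tag{4.6}$$

Here $q_{ja}$ is a quadratic form, and $\ell_{ja}(t)$ is $t_a$ plus a linear combination of the $t_c$ with $c\notin I_j$. Their coefficients do not depend on $y$. Define $\zeta$ by

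$$g_a\cdot\zeta(t)=t_a\quad(a<m),\qquad h_j\cdot\zeta(t)=\frac{\sum_{a\in I_j}\ell_{ja}(t)q_{ja}(t)}{\sum_{a\in I_j}\ell_{ja}(t)^2}.$$

With the product of the denominators as $Q$, this is a chart.

If all the denominators are at least $\tau$, equation 4.6 gives $|h_j\cdot(y-\zeta(t))|\le(N+1)\sqrt{m\tau}$. Since $m\le n\le N$, equation 4.5 then gives $|y-\zeta(t)|\le4N^4\sqrt\tau$.

Otherwise, the $j$th denominator is less than $\tau$ for some $j$. Let $V_j\subset\mathbb R^n$ be the subspace on which all the $\ell_{ja}$, $a\in I_j$, vanish. It has codimension at least $m/2$. It contains $y-\sum_{a\in I_j}\ell_{ja}(t)g_a$, so $y$ is within $\sqrt\tau$ of its orthogonal projection $y'$ onto $V_j$. The point $y'$ satisfies the hypothesis, with the same $\tau$, for the compression of $W$ to $V_j$. Applying the induction hypothesis in each $V_j$ gives the required accuracy. The total number of charts is at most $1+N(N+1)^{2n/m-1}\le(N+1)^{2n/m}$. ∎

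### 4.4 Moving Points Along a Chart

A chart passes near the level set but need not lie in it. We now describe the shape of the level set near a point $z$ by a bounded matrix that depends rationally on $z$.

Put $K=10N^4$ and $\delta=c_0K^{-5}$, where $c_0\in(0,1)$ is sufficiently small in terms of $\lambda$. Assume that $\rho\le\delta^2$, and let $\Omega=\{z:|z|\le2\rho^{1/N}\}$. The Euclidean space $\mathbb R\oplus\mathbb R^d\oplus\mathbb R^{d\times d}$ has dimension at most $3N^2$. In it, put $\nu(w)=(1,w,ww^T)$. Consider the operator

$$\xi\longmapsto B\Big(\rho^{-1}\xi_0\Phi(z)+\rho^{-1/2}\sum_a\xi_a\partial_a\Phi(z)+\frac12\sum_{a,c}\xi_{ac}\partial_a\partial_c\Phi(z)\Big),$$

and let $T(z)$ be its Taylor polynomial in $z$ of degree $2N-1$ at the origin. By lemma 1a, the truncation changes each column on $\Omega$ by at most

$$\rho^{-1}(2\rho^{1/N})^{2N}\frac{\sqrt{(4N+3)!!}}{(2N)!}\le C\rho.$$

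For $z\in\Omega$, the restriction of $T(z)$ to the block $\mathbb R^{d\times d}$ therefore has norm at most $CN$. Expanding $\Phi$ to second order about $z$ also gives

$$\Big|\rho^{-1}\sigma(z+\sqrt\rho\,w)-\|T(z)\nu(w)\|\Big|\le CK^3\delta\qquad(z\in\Omega,\ |w|\le2K). \tag{4.7}$$

Define

$$H(z)=\big(I+T(z)^*T(z)\big)^{-1}.$$

Its entries lie in $[-1,1]$. Each is a ratio of polynomials of degree at most $12N^3$, with a positive denominator.

**Lemma 5.** *Let $z_\theta$, $0\le\theta\le1$, be a path in $\Omega$ with $\|H(z_\theta)-H(z_0)\|\le\delta^2$. Suppose that $\sigma(y)\le\rho$ and $|y-z_0|\le K\sqrt\rho$. Then $y$ is joined to a point within $2K\sqrt\rho$ of $z_1$ by a path on which $\sigma\le\sqrt\lambda\,\rho$.*

**Proof.** Write $y=z_0+\sqrt\rho\,w$ and $\xi=\nu(w)$. Put

$$\beta=H(z_0)^{-1/2}\xi,\qquad \xi_\theta=H(z_\theta)^{1/2}\beta.$$

By the definition of $H$,

$$|\xi_\theta|^2+\|T(z_\theta)\xi_\theta\|^2=|\beta|^2=|\xi|^2+\|T(z_0)\xi\|^2. \tag{4.8}$$

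Equation 4.7 gives $\|T(z_0)\xi\|\le1+CK^3\delta$, so $|\beta|\le3K^2$. Positive semidefinite matrices satisfy $\|H_1^{1/2}-H_2^{1/2}\|\le\|H_1-H_2\|^{1/2}$ (Bhatia, 1997, theorem X.1.1). Hence $|\xi_\theta-\xi|\le3K^2\delta$, and equation 4.8 gives $\|T(z_\theta)\xi_\theta\|\le1+CK^4\delta$.

The first coordinate of $\xi_\theta$ is within $3K^2\delta$ of 1. Dividing by it, we obtain a vector $\xi'_\theta=(1,w_\theta,S_\theta)$ with

$$|w_\theta-w|\le CK^3\delta,\qquad |\xi'_\theta-\nu(w_\theta)|\le CK^4\delta,\qquad \|T(z_\theta)\xi'_\theta\|\le1+CK^4\delta.$$

The difference $\xi'_\theta-\nu(w_\theta)$ lies in the block $\mathbb R^{d\times d}$, where $T(z_\theta)$ has norm at most $CN$. Thus $\|T(z_\theta)\nu(w_\theta)\|\le1+CK^5\delta=1+Cc_0$. For small $c_0$, we have $|w_\theta|\le2K$, and equation 4.7 gives $\sigma(z_\theta+\sqrt\rho\,w_\theta)\le\sqrt\lambda\,\rho$. This path is continuous and starts at $y$. ∎

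### 4.5 The Final Count

We use the following consequence of the bound of Basu, Pollack, and Roy (2005). Given $J$ real polynomials of degree at most $D$ on $\mathbb R^h$, partition $\mathbb R^h$ according to their signs in $\{-,0,+\}$. The parts have at most $(10JD)^h$ connected components in total. We call these components *cells*. Being semialgebraic, they are path connected.

**Proof of Theorem 2.** Let $Y$ be $(\rho,\lambda)$-separated, as in lemma 2, and put $\rho_0=\min\{\rho,1/\lambda\}$. By lemma 1b, every $y\in Y$ satisfies

$$\operatorname{dist}(y,X)\le\frac{\sqrt N}{\rho_0^{-1/N}-1}\le CN^{3/2}\rho_0^{1/N}.$$

At least $|Y|/N$ of the points are this close to one data point. By lemma 3, a ball of radius $\rho_0^{1/N}\le1$ contains a subset $Y_1$ with $|Y_1|\ge N^{-C\sqrt N}|Y|$. Put the origin at its center. It remains to bound $|Y_1|$.

If $\rho>\delta^2$, this ball has radius at most $\delta^{-1}\sqrt\rho$, and corollary 1 finishes the proof. Assume that $\rho\le\delta^2$, so $\rho_0=\rho$.

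Let $W$ be the span of the matrices $x_ix_i^T$. Taking the component of tensor degree two in equation 2.1, we find that $yy^T$ is within $\sqrt2\,e^{|y|^2/2}\rho\le4\rho$ of $W$ for every $y\in Y_1$. Lemma 4 provides at most $(N+1)^{\sqrt N/2}$ charts such that each $y\in Y_1$ is within $K\sqrt\rho$ of some value $\zeta(t)$. This value lies in $\Omega$, because $K\sqrt\rho\le\rho^{1/3}\le\rho^{1/N}$.

For each chart $\zeta=F/Q$, consider the following polynomials in $t$:

- $Q$ and $|F|^2-4\rho^{2/N}Q^2$;
- for each entry $H_{ij}$ and each multiple $\gamma\in[-1,1]$ of $\delta^2/(3N^2)$, the polynomial obtained from $H_{ij}(\zeta(t))-\gamma$ by clearing denominators, using an even power of $Q$.

Their number and their degrees are at most $N^C$, independently of $\rho$. They therefore divide $\mathbb R^{m-1}$ into at most $N^{C\sqrt N}$ cells.

Assign each $y\in Y_1$ to a chart and a cell that contains its parameter $t$. On an occupied cell, $\zeta$ is defined and takes values in $\Omega$. Each entry of $H\circ\zeta$ varies there by at most $\delta^2/(3N^2)$, so the matrix varies by at most $\delta^2$ in norm.

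Fix a point $t_0$ in such a cell. By lemma 5, every point assigned to the cell can be moved into the ball of radius $2K\sqrt\rho$ about $\zeta(t_0)$, along a path on which $\sigma\le\sqrt\lambda\,\rho$. Since $Y$ is separated, the end points are distinct, and no two are joined by a path on which $\sigma\le\lambda\rho$. They also satisfy $\sigma_0\le\sqrt\lambda\,\rho\le1/\sqrt\lambda$. They thus form a $(\sqrt\lambda\,\rho,\sqrt\lambda)$-separated set, and corollary 1 bounds their number by $N^{C\sqrt N}$.

Multiplying by the numbers of cells and charts gives $|Y_1|\le N^{C\sqrt N}$. ∎

**Corollary 2.** *For every $\eta>0$ and $N\ge49$,*

$$2^{\lfloor\sqrt N\rfloor-1}\le M_\eta(N)\le N^{C_\eta\sqrt N}.$$

*The same bounds hold if the supremum is restricted to the level $r=r^*$.*

**Remarks.** (1) If the predictive variance is defined to include the noise $v_2$, both theorems remain true. For theorem 2, use $(1+\eta)r-v_2\ge(1+\eta)(r-v_2)$, and note that $L(0)\subseteq X$. In theorem 1, the level is still $O(\epsilon^5)$, while the barriers have order $\epsilon^4$.

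(2) An empty basin can also lie above $r^*$. Take as data the seven vertices of $\epsilon\{0,1\}^3$ other than $y=\epsilon(1,1,1)$, with $\epsilon$ small and $0<v\le\epsilon^6$. As in section 3, $\sigma^2(y)=O(\epsilon^6)$, and the component of $L(\epsilon^5)$ containing $y$ stays at distance at least $\epsilon/2$ from the data. By lemma 1b, it misses $L(r^*)$ when $v$ is small enough. It is compact, has interior points, and is positively invariant under the gradient flow. So corollary 1 of Kim and Lee (2007), which states that almost every trajectory approaches a cluster, needs an additional hypothesis.

## 5 Conclusion

We have shown that the largest number of clusters that a gaussian process can form from $N$ points, and keep distinct under a fixed relative increase of the level, is $\exp(N^{1/2+o(1)})$. Both bounds come from the quadratic part of the feature map, which $N$ observations can fully determine in only about $\sqrt N$ variables.

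Two questions are not settled here. A factor of $\log N$ remains between the two exponents. Also, the constant $C_\eta$ from our proof grows as $\eta\to0$, so theorem 2 does not bound the number of components separated by arbitrarily shallow barriers.
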